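# OPTIMAL DATA SHARDING FOR DISTRIBUTED TRAINING WITH CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A node can train for long periods without synchronization if its weighted shard approximates the global objective. Such shards must overlap, because influential samples are needed on many nodes. We determine how much overlap is necessary for convex losses in $d$ parameters that grow at most like the $p$-th power along lines. Up to logarithmic factors, $d^{(p+1)/2}/\epsilon^2$ extra samples per node are sufficient, and in the worst case necessary, for every local objective to have relative error $\epsilon$ on the whole parameter domain. If the shards must be built from polynomially many loss and gradient evaluations, the answer rises to $d^p/\epsilon^2$. The latter bound is attained by a sampler that uses only loss values. For sums of $p$-th powers of norms, the lower bound answers a question of Jambulapati, Lee, Liu and Sidford in the negative, and the upper bound improves theirs polynomially for $1<p<2$.

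## 1 INTRODUCTION

Local SGD and its variants save communication by letting nodes take many steps between synchronizations (Stich, 2019). During those steps, each node optimizes the objective defined by its own shard. The discrepancy among these objectives limits how rarely the nodes can synchronize (Khaled et al., 2020; Woodworth et al., 2020).

In a datacenter, the shards are a design choice. Anonymous (2027) propose to stratify samples by their observed losses and to reweight each shard so that it approximates the full objective. Their shards overlap only when a stratum is too small to divide. For smooth, possibly nonconvex losses, they bound the relative error by order $(Kd_{\mathtt e}/n)^{1/4}$, with $n$ samples, $K$ nodes and effective dimension $d_{\mathtt e}$. **This guarantee is local**: it deteriorates with the distance from the last synchronized parameter. They use loss values because sensitivities, the usual importance scores, appear hard to compute.

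Their work suggests a basic question: *How much redundancy is needed for every shard to approximate the global objective everywhere, and what is lost by building the shards from loss values alone?*

The closest results concern one weighted subset of a sum $\sum_i N_i(\theta)^p$ of powers of seminorms on $\mathbb R^d$. Jambulapati et al. (2023) show that $\tilde O(d/\epsilon^2)$ terms suffice for $p=1$. For $p>1$, they obtain $\tilde O(d^{\max\{1,p/2\}}/\epsilon^2)$ when the aggregate norm is uniformly smooth, and they ask whether this assumption can be dropped. Without it, their bound is $\tilde O(d^{2-1/p}/\epsilon^2)$ for $p\le2$.

### 1.1 Challenges and Contributions

**General convex losses present two obstacles.** First, one loss can depend on all $d$ directions in a non-Euclidean way. The leverage scores and Lewis weights that govern linear regression then no longer give the right size. Second, a loss can hide its largest values from every efficient algorithm. The best shards that exist may therefore differ from the best shards that can be found. This leads to the following goal:

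*Determine the optimal redundancy of weighted sharding, both with and without a polynomial bound on the number of loss evaluations.*

We determine both quantities up to logarithmic factors. The table gives their dependence on $d$; the dependence on accuracy is $\epsilon^{-2}$ throughout.

| Setting | Previous upper bound for powers of norms | This paper: upper and lower bound |
|---|---|---|
| Existence, $1\le p\le2$ | $d^{2-1/p}$ | $d^{(p+1)/2}$ |
| Existence, $p>2$ | $d^{p/2}$, assuming uniform smoothness | $d^{(p+1)/2}$ |
| Polynomially many evaluations | $d$, for $p=1$ | $d^p$ |

The existence proof encodes many loss patterns in a single parameter vector. Since that vector carries only $\tilde O(d)$ relevant bits, few samples can obstruct a bisection of the data. We replicate those samples and divide the rest. The matching lower bound places losses on curves in a finite plane.

The efficient construction scores each sample by its average loss at a few random checkpoints. We show that no algorithm with polynomially many value and gradient queries improves its worst-case exponent. Thus loss values, the statistic proposed by Anonymous (2027), are optimal for efficient black-box sharding of this class. Our results require convexity and do not cover the full training of deep networks.

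## 2 PRELIMINARIES

Let $f_i$ be the loss of sample $i$ and let $F=\frac1n\sum_{i=1}^n f_i$. Fix $p\ge1$ and $\Lambda\ge2^p$.

**Assumption 2.1** (Convexity and growth)**.** Each $f_i:\mathbb R^d\to[0,\infty)$ is convex, and for all $\theta,\theta'$ and $t\ge1$,
$$f_i(\theta+t(\theta'-\theta))\le\Lambda t^p\max\{f_i(\theta),f_i(\theta')\}. \tag{1}$$

This holds with $\Lambda=2^p$ for $f_i(\theta)=\phi_i(A_i\theta-b_i)$, where $\phi_i\ge0$ is convex and even, and $\phi_i(tz)\le t^p\phi_i(z)$ for $t\ge1$. The output dimension is arbitrary. Examples are powers of any norm and Huber losses. With a larger $\Lambda$, the assumption also covers quantile losses, linear classifiers with label-smoothed cross-entropy, and nonnegative smooth strongly convex losses. Some restriction is necessary, since the plain logistic loss has no small coresets in general (Munteanu et al., 2018).

A *sharding* consists of weight vectors $\mu^1,\dots,\mu^K\in\mathbb R^n_{\ge0}$ with $\frac1K\sum_k\mu_i^k=1$ for every $i$. Node $k$ stores $S^k=\{i:\mu_i^k>0\}$ and has the local objective $\tilde F^k=\frac1n\sum_i\mu_i^kf_i$. The local objectives therefore average exactly to $F$. The *redundancy* is
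$$\frac1K\sum_{k=1}^K|S^k|-\frac nK ,$$
the number of extra samples per node relative to a disjoint partition.

The parameter domain $\Theta$ is a closed Euclidean ball of any radius. We are given $\tau_0\ge\max_\Theta F$ and a floor $\tau_{\min}>0$. For $\epsilon\in(0,1/2]$, a shard is *$\epsilon$-faithful* if
$$|\tilde F^k(\theta)-F(\theta)|\le\epsilon\max\{F(\theta),\tau_{\min}\}\qquad\text{for all }\theta\in\Theta. \tag{2}$$
When $\tau_{\min}\le\min_\Theta F$, this is a purely relative guarantee. Set $J=\max\{1,\lceil\log_2(\tau_0/\tau_{\min})\rceil\}$ and $\tau_j=2^{-j}\tau_0$.

Constants $c,C$ depend only on $p$ and $\Lambda$. The notation $\tilde O$ also hides powers of $\log(ndKJ/\epsilon)$.

## 3 WEIGHTED SHARDING WITH MINIMAL REDUNDANCY

We first state the two approximation guarantees, and then relate them to data heterogeneity and synchronization.

### 3.1 Global Objective Approximation

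**Theorem 3.1** (Optimal sharding)**.** *Under Assumption 2.1, for every $K$ there is a sharding in which all shards are $\epsilon$-faithful and the redundancy is*
$$\tilde O\big(J\,d^{(p+1)/2}/\epsilon^2\big).$$

The proof bisects the data recursively. At each bisection, it replicates maximal families of sample groups on which the losses can take all high/low patterns. An information bound shows that these families are small, and chaining controls the remaining samples. Details are in Section B.1.

**Corollary 3.2** (Sums of powers of norms)**.** *For any seminorms $N_1,\dots,N_n$ on $\mathbb R^d$, there are weights $w_i\ge0$, of which $\tilde O(d^{(p+1)/2}/\epsilon^2)$ are nonzero, such that $\sum_iw_iN_i^p\in(1\pm\epsilon)\sum_iN_i^p$ on all of $\mathbb R^d$.*

The next result uses only loss evaluations.

**Theorem 3.3** (Sharding from loss values)**.** *Let $\delta\in(0,1)$ and $\ell=\ln(8nKJ/\delta)$. Under Assumption 2.1, with probability at least $1-\delta$, Algorithm 1 returns a sharding in which all shards are $\epsilon$-faithful and the redundancy is*
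$$O\big(J\,d^p\ell^3/\epsilon^2\big).$$
*It makes $O(J\ell)$ forward passes over the data and $\mathrm{poly}(d,J,\ell)$ evaluations of pilot objectives, each with expected size $O(d^p\ell^3)$.*

The main ingredients are a volume bound on the covering numbers of sublevel sets and Bernstein's inequality. Averaging over a sublevel set and descending through the levels follow the approach of Jambulapati et al. (2023) for norms. The proof is in Section B.2.

**Comparison with random partitioning.** Random partitioning has no such guarantee. If one sample dominates $F$ in some direction, the nodes that lack it can have relative error close to one.

### 3.2 Data Heterogeneity and Convergence

**Corollary 3.4.** *Suppose that all shards are $\epsilon$-faithful and $\tau_{\min}\le\min_\Theta F$.*

1. *Let $\psi\ge0$ be any convex regularizer, and let $\theta^k$ minimize $\tilde F^k+\psi$ on $\Theta$. Then $\bar\theta=\frac1K\sum_k\theta^k$ satisfies $(F+\psi)(\bar\theta)\le\frac{1+\epsilon}{1-\epsilon}\min_\Theta(F+\psi)$.*
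2. *Suppose that $F$ is $L$-smooth and $\Theta$ contains the ball of radius $\sqrt{\epsilon F(\theta)/L}$ around $\theta$. Then every $g\in\partial\tilde F^k(\theta)$ satisfies $\|g-\nabla F(\theta)\|^2\le16\epsilon LF(\theta)$.*

By the first part, one final model synchronization suffices, and the same shards serve every regularizer. The second part adapts the argument of Lemma 3.3 in Anonymous (2027).

## 4 IMPLEMENTATION AND OVERHEAD

**Algorithm 1** Sharding from Loss Values

**Input:** Losses $f_i$, domain $\Theta$, and parameters $\tau_0,\tau_{\min},K,\epsilon,\delta$.

1. **Setup:** Set $\mathbb T_0=\Theta$, $P=\lceil50\ell\rceil$ and $\lambda=Cd^p\ell^3$. Run Steps 2–4 for $j=0,\dots,J-1$.
2. **Scoring:** Draw independent checkpoints $x_1,\dots,x_P\in\mathbb T_j$, each within total variation distance $1/20$ of uniform. Set
$$a_{ij}=\tau_j+\frac{10}P\sum_{m=1}^Pf_i(x_m),\qquad\rho_{ij}=\frac{a_{ij}}{n\tau_j}.$$
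3. **Pilot Sampling:** Keep each sample independently with probability $\min\{1,\lambda\rho_{ij}\}$, weighted by the inverse of that probability. Call the resulting objective $\hat F_j$.
4. **Descent:** Find $y\in\mathbb T_j$ with $\hat F_j(y)\le\min_{\mathbb T_j}\hat F_j+\tau_j/8$. If $\hat F_j(y)>3\tau_j/4$, go to Step 5. Otherwise set $\mathbb T_{j+1}=\{\theta\in\mathbb T_j:\hat F_j(\theta)\le7\tau_j/8\}$.
5. **Assignment:** Set $r_i=\min\{K,\lceil K\lambda\epsilon^{-2}\sum_j\rho_{ij}\rceil\}$, summing over the executed stages. Independently for each $i$, give sample $i$ to a uniformly random set of $r_i$ nodes, with weight $K/r_i$.

**Output:** The weight vectors $\mu^1,\dots,\mu^K$.

**Overhead.** Each stage gathers one score per sample. With a shared seed, every node can reproduce the pilot computation and the final assignment. The size of each shard is a sum of independent indicators with the same mean on all nodes, so it concentrates around the average size.

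## 5 OPTIMALITY

Both lower bounds use losses that are $p$-th powers of seminorms, with $J=O(\log d)$.

**Theorem 5.1** (Lower bound for all shardings)**.** *Let $d\ge C$ and $e^{-c\sqrt d}\le\epsilon\le c$. There is a dataset of size*
$$n=\Theta\!\left(\frac{d^{(p+1)/2}}{\epsilon^2\log(1/\epsilon)}\right)$$
*for which every $\epsilon$-faithful shard contains more than $n/2$ samples.*

For $K\ge4$, the redundancy is therefore at least $n/4$. Padding with zero losses extends this redundancy bound to every larger dataset size. Since $(p+1)/2>\max\{1,p/2\}$ for $p>1$, the uniform smoothness assumption of Jambulapati et al. (2023) cannot be dropped for any $p>1$. In particular, their $d^{3/2}$ bound for sums of squared norms is tight up to logarithms.

**Theorem 5.2** (Lower bound for efficient sharding)**.** *Let $Q\ge1$, $\epsilon\le1/20$ and $d\ge8\ln(100Q)$. Put*
$$m_*=\frac1{\epsilon^2}\left(\frac d{2\ln(100Q)}\right)^p,$$
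*and let $n\ge100m_*$. For every randomized algorithm that makes at most $Q$ value and subgradient queries, there is a dataset of size $n$ on which it outputs an $\epsilon$-faithful shard of size at most $cm_*$ with probability less than $2/3$.*

Take $n=\lceil100m_*\rceil$ and $K\ge C$, and apply the theorem to the smallest shard. The redundancy must be $\Omega(m_*)$, which matches Theorem 3.3 for polynomial $Q$. For $p=2$, reaching the redundancy of Theorem 3.1 requires $\exp(\tilde\Omega(d^{1/4}))$ queries. Both proofs are in Section B.3.

## 6 CONCLUSION

For convex losses of growth order $p$, faithful sharding costs $d^{(p+1)/2}/\epsilon^2$ extra samples per node. Efficient black-box sharding costs $d^p/\epsilon^2$, and loss values suffice to attain this. Both statements are tight up to logarithmic factors, including the logarithm of the loss range. The exact logarithmic factors remain open.

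## A ADDITIONAL RELATED WORK

**Coresets and sparsification.** Sensitivity sampling is due to Langberg & Schulman (2010). Layered sampling (Chen, 2009; Huang et al., 2021) replaces sensitivities by losses at a reference solution. Sums of powers of linear forms admit sparsifiers of size $\tilde O(d^{\max\{1,p/2\}})$ at fixed accuracy (Bourgain et al., 1989; Talagrand, 1990). For quadratics, Batson et al. (2012) give linear-size sparsifiers, and Marcus et al. (2015) give disjoint partitions. Jambulapati et al. (2024) treat nonhomogeneous losses of a single linear form. Our losses may depend on all $d$ directions.

**Proof techniques.** Superposing independent patterns to bound their entropy is inspired by Brakensiek & Guruswami (2025), who apply the method of Gilmer (2022) to code sparsification. Our argument superposes parameter vectors and must also control the interference among them. The set system in Theorem 5.1 is the polynomial design of Nisan & Wigderson (1994), combined with the standard Hadamard discrepancy bound. The two norms in Theorem 5.2 adapt hidden-direction constructions from diameter estimation (Brieden et al., 1998) and the wall function of Bubeck et al. (2019).

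## B PROOFS

We use the following standard results.

- **Borell's lemma** (Borell, 1974). If a log-concave probability measure gives mass at least $3/4$ to a symmetric convex set $B$, then the complement of $tB$ has mass at most $3^{-(t+1)/2}$ for $t\ge1$.
- **Covering by shattering** (Alon et al., 1997). Let $\mathcal V\subseteq[0,1]^n$. A coordinate set $I$ is *$r$-shattered* if there are levels $z_i$ such that every $\sigma\in\{\pm1\}^I$ has some $v\in\mathcal V$ with $\sigma_i(v_i-z_i)\ge r$ for all $i\in I$. If every $r$-shattered set has size at most $k$, with $k\ge1$, then $\mathcal V$ contains an $8r$-cover in $\ell_\infty$ of log-size at most $Ck\ln^2(2n/r)$.
- **Bernstein's inequality.** A sum of independent centered variables, each bounded by $b$ and with total variance at most $v$, exceeds $\sqrt{2vu}+bu$ in absolute value with probability at most $2e^{-u}$.
- **Convex bodies** (Grötschel et al., 1988; Lovász & Vempala, 2007). Suppose a convex body is given by a membership oracle and by inner and outer balls of radii $r$ and $R$. Then $\mathrm{poly}(d,\log(R/r))$ oracle calls suffice to sample a point of the body within any constant total variation distance of uniform. They also suffice to minimize a convex function, given by its values, to within any constant fraction of its range on the body.

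Put $A=2^p\Lambda$. Since $o-t(\theta-o)=\theta+(1+t)(o-\theta)$, condition (1) gives
$$f_i(o\pm t(\theta-o))\le At^p\max\{f_i(\theta),f_i(o)\}\qquad(t\ge1). \tag{3}$$

*Claim 1.* A shard is $\epsilon$-faithful if, for every $j<J$, its error is at most $\epsilon\tau_j/2$ on $\{\theta\in\Theta:F(\theta)\le\tau_j\}$.

*Proof.* Given $\theta$, take the largest $j<J$ with $F(\theta)\le\tau_j$. Then $\tau_j\le2\max\{F(\theta),\tau_{\min}\}$. □

### B.1 Existence of Optimal Shards

In the next two lemmas, $g_1,\dots,g_n$ satisfy Assumption 2.1, and $\sum_ig_i\le1$ on a nonempty bounded set $\mathbb T$. Fix $o\in\mathbb T$, and put $\varphi_i=g_i^{1/p}$ and $\bar p=\min\{p,2\}$. Shattering refers to the vectors $(\varphi_i(\theta))_i$ with $\theta\in\mathbb T$.

**Lemma B.1** (Superposition)**.** *Let $1/(2n^2)\le r\le1$. Suppose there are $W\ge1$ disjoint $r$-shattered sets of size $k\ge1$, and put $H=r(Wk)^{1/p}$. Then*
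$$\max\{kH,\;H^{\bar p}k^{2-\bar p}\}\le D:=Cd\ln(2n).$$

*Proof.* Call the shattered sets *blocks*, and identify each with $[k]$. Let $\theta_{b,\sigma}\in\mathbb T$ realize the pattern $\sigma\in\{\pm1\}^k$ on block $b$.

**Linear tests.** Let $i$ belong to block $b$ and let $\sigma_i=1$. Put $x=\varphi_i(\theta_{b,\sigma})$, so that $2r\le x\le1$. Choose $\gamma\in\partial g_i(\theta_{b,\sigma})$ and define $u_{i,\sigma}(v)=x^{1-p}\langle\gamma,v\rangle$.

Suppose $\sigma'_i=-1$, and put $x'=\varphi_i(\theta_{b,\sigma'})$. Convexity gives
$$u_{i,\sigma}(\theta_{b,\sigma}-\theta_{b,\sigma'})\ge x^{1-p}(x^p-x'^p)\ge x-x'\ge2r. \tag{4}$$

Next let $\theta\in\mathbb T$, $y=\max\{\varphi_i(\theta),\varphi_i(o)\}$ and $t\ge1$. The point $\theta_{b,\sigma}\pm t(\theta-o)$ is the midpoint of $o+2(\theta_{b,\sigma}-o)$ and $o\pm2t(\theta-o)$. By (3), the value of $g_i$ there is at most $C_1\max\{x,ty\}^p$, where $C_1=2^pA$. The subgradient inequality yields
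$$|u_{i,\sigma}(\theta-o)|\le C_1x^{1-p}\max\{x,ty\}^p/t .$$
Take $t=1$, and then $t=x/y$ (or $t\to\infty$ if $y=0$). We obtain
$$|u_{i,\sigma}(\theta-o)|\le C_1r^{1-p}\ \text{ always},\qquad|u_{i,\sigma}(\theta-o)|\le C_1y\ \text{ if }y\le r. \tag{5}$$

**Encoding.** For a small constant $c_0$, let
$$T=\max\big\{1,\lfloor c_0\max\{H,H^{\bar p}k^{1-\bar p}\}\rfloor\big\}.$$
Since $H^p\le n$, we have $T\le n$. For each $j\le T$, draw a block $b_j$, a pattern $\sigma^j$ and a sign $e_j$, all uniformly and independently. Put
$$v_j=\theta_{b_j,\sigma^j}-o,\qquad Y=\sum_{j\le T}e_jv_j .$$

Let $V$ be the closed symmetric convex hull of $\mathbb T-o$. Then $Y\in TV$. By the standard volume bound, $Y$ can be rounded to a point $\hat Y$ of a fixed set $\mathcal N$ so that
$$Y-\hat Y\in\frac{r^p}{4C_1}V,\qquad\ln|\mathcal N|\le d\ln(1+8C_1T/r^p)=O(d\ln(2n)).$$
By (5), rounding changes every test by at most $r/4$.

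**Decoding.** The decoder receives $\hat Y$ and all pairs $(b_j,e_j)$. For $i$ in block $b_j$, call $(j,i)$ *clean* if
$$\Big|u_{i,\sigma}\Big(\sum_{j'\ne j}e_{j'}v_{j'}\Big)\Big|\le r/4$$
for each of the at most $2^k$ tests $u_{i,\sigma}$.

The decoder declares $\sigma^j_i=1$ exactly when some $\sigma$ with $\sigma_i=1$ satisfies
$$u_{i,\sigma}(\theta_{b_j,\sigma}-o-e_j\hat Y)\le r.$$
For a clean pair, the left side is within $r/2$ of $u_{i,\sigma}(\theta_{b_j,\sigma}-\theta_{b_j,\sigma^j})$. If the true bit is $1$, then $\sigma=\sigma^j$ passes. If it is $-1$, then (4) shows that no $\sigma$ passes. Clean pairs are therefore decoded correctly.

**Most pairs are clean.** If $T=1$, all pairs are clean. Otherwise fix $j$ and choose $i$ uniformly in block $b_j$. Then $i$ is uniform on $Wk$ indices and independent of the draws for $j'\ne j$. For such $j'$, define
$$Z_{j'}=\min\big\{1,\ \max\{\varphi_i(o+v_{j'}),\varphi_i(o)\}/r\big\}.$$
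Since $\sum_ig_i\le1$ on $\mathbb T$, we have $\mathbb EZ_{j'}^p\le2/H^p$. Hence $\mathbb EZ_{j'}\le2/H$ and $\mathbb EZ_{j'}^{\bar p}\le2/H^{\bar p}$. When $Z_{j'}<1$, (5) gives $|u_{i,\sigma}(v_{j'})|\le C_1rZ_{j'}$.

Suppose first that $T\le c_0H$. By Markov's inequality, $\sum_{j'}Z_{j'}\le8c_0$ with probability at least $3/4$. For small $c_0$, the pair is then clean.

In the remaining case, $T\le c_0H^{\bar p}k^{1-\bar p}$. Splitting the terms at $1/k$ gives
$$\mathbb E\sum_{Z_{j'}>1/k}Z_{j'}\le\frac{2Tk^{\bar p-1}}{H^{\bar p}}\le2c_0,\qquad\mathbb E\sum_{Z_{j'}\le1/k}Z_{j'}^2\le\frac{2Tk^{\bar p-2}}{H^{\bar p}}\le\frac{2c_0}k .$$
With probability at least $7/8$, these sums are at most $32c_0$ and $32c_0/k$. For small $c_0$, every $Z_{j'}$ is then below $1$, and the large terms contribute at most $r/8$ to each test.

The signs are independent of the $Z_{j'}$. By Hoeffding's inequality, the small terms contribute more than $r/8$ to a given test with probability at most
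$$2\exp\big(-k/(4096c_0C_1^2)\big)\le2^{-k}/8.$$
A union bound over the tests again shows that the pair is clean with probability at least $3/4$.

**Counting information.** The $Tk$ pattern bits are uniform and independent of the pairs $(b_j,e_j)$. They are decoded with average error at most $1/4$. Let $h_2$ be the binary entropy in nats. Fano's inequality for each bit, together with the concavity of $h_2$, gives
$$\ln|\mathcal N|\ge Tk\big(\ln2-h_2(1/4)\big)\ge Tk/8.$$
Since $T\ge\frac{c_0}2\max\{H,H^{\bar p}k^{1-\bar p}\}$, the lemma follows. □

**Lemma B.2** (Bisection)**.** *For every $s\ge1$, there is a core of at most $Cs\ln(2n)$ indices with the following property. If $\zeta_i\in[-2,2]$ are independent and centered, then with probability at least $1-\delta$,*
$$\sup_{\theta\in\mathbb T}\Big|\sum_{i\notin\mathrm{core}}\zeta_ig_i(\theta)\Big|\le C\ln^2(2n/\delta)\sqrt{D^{(p+1)/2}/s}.$$

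*Proof.* We may assume $s<n$, since otherwise the core can contain every index.

**The core.** First include the at most $s$ indices with $g_i(o)>1/s$. For $0\le l\le l_*=\lceil2\log_2n\rceil$, put $r_l=2^{-l}$ and $H_l=r_ls^{1/p}$. Let $k_l+1$ be the least positive integer $k$ that violates
$$\max\{kH_l,\;H_l^{\bar p}k^{2-\bar p}\}\le D. \tag{6}$$
Add to the core a maximal family of disjoint $r_l$-shattered sets of size $k_l+1$. Their union has fewer than $s$ elements, because otherwise Lemma B.1 would give (6) for $k_l+1$.

From now on, consider only indices outside the core. By maximality, every $r_l$-shattered set has size at most $k_l$. The sequence $k_l$ is nondecreasing, and each $k_l$ is either zero or satisfies (6). If $k_l=0$, each $\varphi_i$ varies by at most $2r_l$ on $\mathbb T$.

**Bounded values for $p>2$.** Put $r_*=\sqrt D\,s^{-1/p}$. We claim that $\varphi_i\le5r_*$ on $\mathbb T$. This is immediate if $r_*\ge1/2$. Otherwise choose $l\le l_*$ with $r_*<r_l\le2r_*$. Then $H_l^2>D$, so $k_l=0$. The claim follows from $\varphi_i(o)\le s^{-1/p}\le r_*$.

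**Nets.** Use the distance $\max_i|\varphi_i(\theta)-\varphi_i(\theta')|$. There are $8r_l$-covers $P_l\subseteq\mathbb T$ with $\ln|P_l|\le Ck_l\ln^2(2n)$. We take $P_l=\{o\}$ when $l=0$ or $k_l=0$. Link each point of $P_l$ to a point of $P_{l-1}$ within distance $16r_l$. Only levels with $k_l\ge1$ have nontrivial links.

For a link $(\theta,\theta')$, put $x_i=\max\{\varphi_i(\theta),\varphi_i(\theta')\}$. Then $|g_i(\theta)-g_i(\theta')|\le px_i^{p-1}\min\{16r_l,x_i\}$ and $\sum_ix_i^p\le2$. Therefore
$$\sum_i(g_i(\theta)-g_i(\theta'))^2\le2p^2(16r_l)^{\bar p}\max_ix_i^{p-\bar p}\le V_l,$$
where $V_l=CH_l^p/s$ for $p\le2$, and $V_l=CH_l^2D^{(p-2)/2}/s$ for $p>2$.

For $p\le2$, (6) gives
$$k_lH_l^p=(k_lH_l)^{p/2}\,(H_l^pk_l^{2-p})^{1/2}\le D^{(p+1)/2}.$$
For $p>2$, it gives $k_lH_l^2\le D^{3/2}$. In both cases, $k_lV_l\le CD^{(p+1)/2}/s$.

**Chaining.** Let $X(\theta)=\sum_i\zeta_ig_i(\theta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every link at level $l$ changes $X$ by at most $C\ln(2n/\delta)\sqrt{k_lV_l}$.

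Since $\sum_ig_i(o)^2\le1/s$, we also have $|X(o)|\le C\sqrt{\ln(4/\delta)/s}$ with probability at least $1-\delta/2$. Finally, moving from any $\theta$ to $P_{l_*}$ changes $X$ by at most $16pnr_{l_*}\le16p/\sqrt s$. Summing these contributions proves the lemma. □

**Proof of Theorem 3.1.**

*Proof.* The case $K=1$ is trivial. Otherwise, split the nodes recursively into groups whose sizes differ by at most one. The resulting tree has depth $L_0=\lceil\log_2K\rceil$. We attach a weight vector to each vertex, starting with all ones at the root. Let $\mathbb T_j=\{\theta\in\Theta:F(\theta)\le\tau_j\}$ for $j<J$, ignoring empty sets.

We maintain that, at depth $t$, the weighted objective differs from $F$ by at most $t\epsilon\tau_j/(2L_0)$ on each $\mathbb T_j$. In particular, it is at most $2\tau_j$ there.

Consider a vertex with weights $\mu$, and let $\alpha\in[1/3,1/2]$ be the fraction of its nodes in the smaller child. For each $j$, apply Lemma B.2 on $\mathbb T_j$ to $g_i=\mu_if_i/(2n\tau_j)$, with $\delta=1/(2J)$. Choose $s=\tilde O(d^{(p+1)/2}/\epsilon^2)$ so that its error bound is at most $\epsilon/(4L_0)$.

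Give the union of these cores to both children with unchanged weights. Send each other sample independently to the smaller child with probability $\alpha$, with weight $\mu_i/\alpha$. Otherwise send it to the larger child, with weight $\mu_i/(1-\alpha)$.

The change in the smaller child's objective has the form in Lemma B.2, with $\zeta_i=0$ on the union of the cores. The change for the larger child is $-\alpha/(1-\alpha)$ times as large. With probability at least $1/2$, both children therefore satisfy the invariant for all $j$. Fix such an outcome.

Every split preserves the average of the weights over nodes. Each of the $K-1$ splits creates at most $CJs\ln(2n)$ extra copies. This proves the redundancy bound, and Claim 1 gives faithfulness. □

**Proof of Corollary 3.2.**

*Proof.* Pass to the orthogonal complement of the common kernel of the $N_i$. Run the preceding construction with $K=n$ and the single bounded set $\{F\le1\}$. Take the smallest shard. Homogeneity extends its guarantee to all of $\mathbb R^d$. □

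### B.2 Sharding from Loss Values

**Lemma B.3.** *Let $F\le2\tau$ on a convex body $\mathbb T$. Let $o\in\mathbb T$ and $a_i>0$ satisfy*
$$f_i(o)\le a_i,\qquad\mathrm{vol}\{\theta\in\mathbb T:f_i(\theta)\le a_i\}\ge\tfrac34\mathrm{vol}(\mathbb T)\qquad\text{for all }i.$$
*Let $\eta\in(0,1]$ and $\lambda\ge C\eta^{-2}d^p\ln^3(8n/\delta)$. Keep each sample independently with probability $\pi_i\ge\min\{1,\lambda a_i/(n\tau)\}$, and give it weight $1/\pi_i$. With probability at least $1-\delta$, the resulting objective is within $\eta\tau$ of $F$ on $\mathbb T$.*

*Proof.* Rescale so that $\tau=1$. Let $\|\cdot\|_i$ be the seminorm with unit ball
$$\{u:f_i(o+u)\le Aa_i\ \text{ and }\ f_i(o-u)\le Aa_i\}.$$
By (3), the set $G_i=\{\theta\in\mathbb T:\|\theta-o\|_i\le1\}$ occupies at least $3/4$ of $\mathbb T$. Also by (3),
$$f_i(o+u)\le A^2t^pa_i\qquad\text{whenever }t\ge\max\{1,\|u\|_i\}. \tag{7}$$

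**Radius and continuity.** Let $\theta\in\mathbb T$ and $\alpha=1/(2d)$. The set $(1-\alpha)G_i+\alpha\theta$ lies in $\mathbb T$ and occupies at least $3/8$ of it. It therefore meets $G_i$, which gives $\|\theta-o\|_i\le4d$.

For $\theta,\theta'\in\mathbb T$, put $t=8d/\|\theta'-\theta\|_i\ge1$. The point $\theta+t(\theta'-\theta)$ is within $12d$ of $o$ in this seminorm. By (7) and convexity, $f_i(\theta')-f_i(\theta)\le A^2(12d)^pa_i/t$. If the distance is zero, let $t\to\infty$. Hence
$$|f_i(\theta)-f_i(\theta')|\le C_2d^{p-1}a_i\|\theta-\theta'\|_i . \tag{8}$$

**Packing.** Put $\|\cdot\|_*=\max_i\|\cdot\|_i$ and $R=2\ln(2n)$. By Borell's lemma and a union bound, $G=\{\theta\in\mathbb T:\|\theta-o\|_*\le R\}$ occupies at least half of $\mathbb T$.

Suppose $\theta_1,\dots,\theta_M\in\mathbb T$ have pairwise distances greater than $r$. With $\alpha=2R/(2R+r)$, the sets $(1-\alpha)G+\alpha\theta_m$ are disjoint subsets of $\mathbb T$. Thus $M\le2(1+2R/r)^d$.

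For $r_l=4d\,2^{-l}$, we obtain $r_l$-covers $P_l\subseteq\mathbb T$ with $P_0=\{o\}$ and $\ln|P_l|\le2^lR$.

**Chaining.** Let $\xi_i$ indicate that sample $i$ is kept, and put
$$X(\theta)=\frac1n\sum_{i:\pi_i<1}(\xi_i/\pi_i-1)f_i(\theta).$$
Link each point of $P_l$ to a point of $P_{l-1}$ within distance $r_{l-1}$. By (8), each term in the increment of $X$ along such a link is bounded by $b_l=8C_2d^p2^{-l}/\lambda$. The total variance is at most
$$b_l\cdot\frac1n\sum_i|f_i(\theta)-f_i(\theta')|\le4b_l.$$

Put $\Gamma=R+\ln(8/\delta)$ and $\beta=8C_2d^p\Gamma/\lambda$. Apply Bernstein's inequality with $u=2^l\Gamma$. All link increments are at most $\sqrt{8\beta}+\beta$, except with probability $\sum_{l\ge1}2(\delta/8)^{2^l}\le\delta/2$.

The terms of $X(o)$ are bounded by $1/\lambda$ and have total variance at most $2/\lambda$. So $|X(o)|$ obeys the same bound, except with probability $\delta/4$.

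Stop at $l_*=\lceil\log_2n\rceil$. The remaining increment is at most $nb_{l_*}\le\beta$. Therefore
$$\sup_{\mathbb T}|X|\le(l_*+2)(\sqrt{8\beta}+\beta)\le\eta. \qquad\square$$

**Proof of Theorem 3.3.**

*Proof.* All sublevel sets below are taken in $\Theta$. We show by induction that $\mathbb T_j$ is a convex body with
$$\{F\le\tau_j\}\subseteq\mathbb T_j\subseteq\{F\le2\tau_j\}. \tag{9}$$
This holds for $j=0$.

**Scores.** Let $q_i$ be the least number such that $f_i\le q_i$ on at least $3/4$ of $\mathbb T_j$. A checkpoint has $f_i\ge q_i$ with probability at least $1/4-1/20=1/5$. By Hoeffding's inequality, at least $P/10$ checkpoints do so, except with probability $e^{-P/50}\le e^{-\ell}$. In that case $a_{ij}\ge q_i$. The mean $o$ of the checkpoints satisfies $f_i(o)\le a_{ij}$ by convexity. Thus Lemma B.3 applies.

**Descent.** Taking $\eta=1/8$ gives $|\hat F_j-F|\le\tau_j/8$ on $\mathbb T_j$. If Step 4 exits, then $\min_{\mathbb T_j}\hat F_j>5\tau_j/8$, so $\{F\le\tau_{j+1}\}$ is empty.

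Otherwise the definition of $\mathbb T_{j+1}$ gives (9) at the next stage. Since $\hat F_j(y)\le6\tau_j/8$ and $\hat F_j\le17\tau_j/8$ on $\mathbb T_j$, convexity also gives
$$y+\tfrac1{11}(\mathbb T_j-y)\subseteq\mathbb T_{j+1}.$$
So $\mathbb T_j$ contains a known ball of radius $11^{-j}$ times that of $\Theta$. Membership is decided by the earlier pilot objectives. The cited routines therefore implement the sampling and minimization with $\mathrm{poly}(d,J,\ell)$ pilot evaluations.

**Assignment.** A fixed node receives the samples independently, with probabilities
$$r_i/K\ge\min\{1,\lambda\epsilon^{-2}\rho_{ij}\}.$$
Apply Lemma B.3 with $\eta=\epsilon/2$ to every node and every executed stage. Claim 1 then gives faithfulness.

Use failure probability $\delta/(3KJ)$ in each application of that lemma. The total failure probability is at most $nJe^{-\ell}+2\delta/3<\delta$.

Finally, (9) gives $\sum_i\rho_{ij}\le21$. Each pilot therefore has expected size at most $21\lambda$, and $\sum_ir_i\le n+21KJ\lambda/\epsilon^2$. □

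**Proof of Corollary 3.4.**

*Proof.* We have $\tilde F^k+\psi\in(1\pm\epsilon)(F+\psi)$ on $\Theta$. Each $\theta^k$ therefore satisfies the first bound, and so does their average.

For the second part, write $F=F(\theta)$ and let $\|u\|=\sqrt{\epsilon F/L}$. Convexity, faithfulness and smoothness give
$$\langle g,u\rangle\le(1+\epsilon)\big(F+\langle\nabla F(\theta),u\rangle+\epsilon F/2\big)-(1-\epsilon)F.$$
Nonnegativity and smoothness imply $\|\nabla F(\theta)\|^2\le2LF$. Hence $\langle g-\nabla F(\theta),u\rangle\le4\epsilon F$. Maximizing over $u$ proves the claim. □

### B.3 Lower Bounds

**Proof of Theorem 5.1.**

*Proof.* **Blocks.** Let $t=\lceil p\rceil$. Choose a prime $q\in[\sqrt d/2,\sqrt d]$; for large $d$ we have $q\ge2t$. Index $q^2$ of the coordinates by $\mathbb F_q^2$. The *blocks* are the graphs of $W=\lfloor q^p\rfloor$ distinct polynomials of degree less than $t$. Each block has $q$ coordinates, and two blocks share fewer than $t$.

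**Patterns.** Let $M$ be the largest power of two with $\sqrt M<1/(8\epsilon(1+t^p))$. Put $G=\lfloor q/(16\ln(2M))\rfloor$ and $N=GM$. The hypotheses give $M=\Theta(\epsilon^{-2})$ and $G\ge1$.

Let $\mathcal X\subseteq\{\pm1\}^N$ consist of all concatenations of $G$ signed rows of an $M\times M$ Hadamard matrix. It is closed under negation, and $|\mathcal X|=(2M)^G\le e^{q/16}$.

There are vectors $y_\chi\in\{\pm1\}^q$, one for each $\chi\in\mathcal X$, such that $|\langle y_\chi,y_{\chi'}\rangle|\le q/2$ whenever $\chi\ne\chi'$. Indeed, a random pair fails with probability at most $2e^{-q/8}$, and there are fewer than $e^{q/8}/2$ pairs.

**Losses.** Write $\theta_B$ for the restriction of $\theta$ to block $B$, and $\|z\|_{(t)}$ for the sum of the $t$ largest absolute entries of $z$. For each block $B$ and each $i\in[N]$, define
$$f_{B,i}(\theta)=q^{-p}\max\Big\{\tfrac12\|\theta_B\|_1,\ \|\theta_B\|_{(t)},\ \max_{\chi:\chi_i=1}|\langle y_\chi,\theta_B\rangle|\Big\}^p.$$
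The number of samples $n=WN$ has the stated order.

Let $\theta^{B,\chi}$ equal $y_\chi$ on $B$ and zero elsewhere. Then
$$f_{B,i}(\theta^{B,\chi})=\begin{cases}1,&\chi_i=1,\\2^{-p},&\chi_i=-1,\end{cases}\qquad f_{B',i}(\theta^{B,\chi})=\left(\frac{|B\cap B'|}q\right)^p\quad(B'\ne B). \tag{10}$$
Consequently,
$$2^{-p}N\le nF(\theta^{B,\chi})\le(1+t^p)N. \tag{11}$$
Take $\Theta$ to be the ball of radius $\sqrt q$ about the origin, with $\tau_0=1$ and $\tau_{\min}=2^{-p}/W$. Then $J=O(\log d)$, and $F\ge\tau_{\min}$ at all these points.

**A small shard fails.** Suppose a weight vector $\mu$ has at most $n/2$ nonzero entries. Then some block $B$ has at least $N/2$ missing samples. Put $e=(\mu_{B,i}-1)_i$, and split it into $G$ consecutive groups $e_g\in\mathbb R^M$.

If group $g$ has $m_g$ missing samples, then $\|e_g\|_2\ge\sqrt{m_g}\ge m_g/\sqrt M$. By Parseval's identity, some signed Hadamard row has inner product at least $\|e_g\|_2$ with $e_g$. Concatenating these rows gives $\chi\in\mathcal X$ with $\langle\chi,e\rangle\ge N/(2\sqrt M)$.

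By (10), the other blocks contribute equally at $\theta^{B,\chi}$ and $\theta^{B,-\chi}$. Therefore
$$n(\tilde F-F)(\theta^{B,\chi})-n(\tilde F-F)(\theta^{B,-\chi})=(1-2^{-p})\langle\chi,e\rangle\ge\frac N{4\sqrt M}>2\epsilon(1+t^p)N.$$
By (11), condition (2) fails at one of the two points. □

**Proof of Theorem 5.2.**

*Proof.* Put $\gamma=\sqrt{2\ln(100Q)/d}\le1/2$, and draw $v$ uniformly from the unit sphere. Define two norms:
$$N_-(\theta)=\max\{\langle g,\theta\rangle:\|g\|\le1,\ |\langle g,v\rangle|\le\gamma\},\qquad N_+(\theta)=\max\{\|\theta\|,\ |\langle v,\theta\rangle|/\gamma\}.$$
Both equal $\|\theta\|$ on the open cone $|\langle v,\theta\rangle|<\gamma\|\theta\|$. However, $N_-(v)=\gamma$ and $N_+(v)=1/\gamma$.

Put $\alpha_0=\gamma^{2p}\le1/4$ and $\alpha_1=(1+20\epsilon)\alpha_0$, so that $m_*=1/(\alpha_0\epsilon^2)$. Draw a uniform bit $b$. Independently for each $i$, let $f_i=N_+^p$ with probability $\alpha_b$, and $f_i=N_-^p$ otherwise. Take $\Theta$ to be the unit ball, with $\tau_0=\gamma^{-p}$ and $\tau_{\min}=\gamma^p$. At the origin, the oracle returns the subgradient zero.

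**Queries reveal nothing.** Fix the algorithm's coins and run it on the dataset in which every loss is $\|\theta\|^p$. Its queries, and its output $\mu$, are independent of the random instance. By the spherical cap bound, all nonzero queries lie in the cone except with probability $2Qe^{-d\gamma^2/2}=0.02$. Outside this event, the run on the random instance is identical. It remains to bound the success probability of a fixed $\mu$ with at most $cm_*$ nonzero entries.

**A faithful shard reveals $b$.** Given $b$, the mean $y_b$ of $F(v)/\gamma^p$ satisfies
$$y_0=2-\alpha_0,\qquad y_0+15\epsilon\le y_1\le3.$$
Its variance is at most $2/(\alpha_0n)\le\epsilon^2/50$. So $F(v)/\gamma^p$ is within $\epsilon$ of $y_b$, except with probability $0.02$. If the shard is also faithful, then $\tilde F(v)/\gamma^p$ is within $5\epsilon$ of $y_b$, and this determines $b$.

But $\tilde F(v)$ depends only on the types of the selected samples. The Kullback–Leibler divergence between their laws under $b=1$ and $b=0$ is at most
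$$cm_*\cdot\frac{(\alpha_1-\alpha_0)^2}{\alpha_0(1-\alpha_0)}\le534c.$$
For small $c$, Pinsker's inequality shows that $b$ can be identified with probability at most $0.55$.

The algorithm's average success probability is therefore at most $0.55+0.02+0.02<2/3$. Some fixed dataset in the support of the distribution has no larger success probability. □
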